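# Nonmonotone trust-region methods with positive definite models can converge to a saddle point from most starting points

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonmonotone acceptance rules are often said to raise the chance of reaching a global minimizer. We prove that they can have the opposite effect. We study the trust-region method whose reference value is a convex combination of the current function value and the largest of the last $N+1$ values. The model is positive definite (constant or Gauss–Newton), and the steps are exact, dogleg or sufficiently accurate Steihaug–Toint steps. The acceptance threshold is below $1/2$, and a rejection cuts the radius to a fixed fraction, at most $1/2$, of the step length. For every $N\ge2$, every compact range of weights in $(0,1)$ and every $\gamma\in(0,1)$, we construct a coercive quartic, in sufficiently high dimension, whose only critical points are a nondegenerate saddle and two global minimizers. From a fraction at least $1-\gamma$ of the unit ball, with a large enough initial radius, the nonmonotone method converges to the saddle, while the values of the monotone method converge to the global minimum. The attraction survives all sufficiently small perturbations of the objective and the model, and small relative errors in the steps. A second construction, in at most four variables, gives stable attraction from an open set for the monotone method too. In contrast, a line search with arbitrarily small random relative errors almost surely avoids a nondegenerate saddle.

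**Keywords** Unconstrained optimization · Trust-region methods · Nonmonotone technique · Saddle points · Gauss–Newton method

## 1 Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbf R^n, \tag{1}$$

for a function $f$ of class $C^2$. At an iterate $x_k$, with $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, a trust-region method obtains a trial step $d_k$ from the subproblem

$$\min\ \psi_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\delta_k, \tag{2}$$

in the Euclidean norm. It judges the step by the ratio

$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{-\psi_k(d_k)}. \tag{3}$$

The monotone method uses $R_k=f_k$. Grippo, Lampariello and Lucidi [6] replaced $f_k$ in line searches by a maximum of recent values, and Deng, Xiao and Zhou [4] brought this device to trust regions. Ahookhosh and Amini [1] interpolated between the two choices by setting

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}=\max\{f_i:\max(0,k-N)\le i\le k\}. \tag{4}$$

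Two of the merits put forward in [1] concern the quality of the limit: nonmonotonicity should make a global optimum more likely, and the trust region should lead to second-order stationary points. With exact Hessians, second-order convergence is classical [4, 11]. Recent developments [5, 15] also rely on models that reflect the true curvature.

Many models in use, however, are positive definite. The main example is the Gauss–Newton matrix, for which (2) gives the Levenberg–Marquardt method [10]. Such a model cannot detect negative curvature. One can then only hope that the starting points leading to a strict saddle form a null set, as they do for many first-order methods [7, 13]. The usual proof of this property needs a smooth iteration map. Muşat and Boumal [12] explain why it fails under persistent step control, and they modify the Armijo rule so that the step size eventually settles. We know of no result in either direction for trust regions with a constant or Gauss–Newton model.

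We show that this hope is unfounded for the radius rule implemented in [1]. The solvers and parameter ranges are specified in Section 2.

- For $N\ge2$ and weights in a compact subinterval of $(0,1)$, there is a quartic on which the nonmonotone method converges to a saddle from an arbitrarily large fraction of the unit ball. From the same points, the monotone method approaches the global minimum (Theorem 8). The dimension depends on the fraction, and the initial radius must be large enough.
- For every memory and all weights, the monotone case included, there is an open set of least-squares problems on which the Gauss–Newton version converges to a saddle from an open set of starting points (Theorem 11 and Corollary 12).
- Both attractions persist under arbitrary small relative errors in the steps. For a line search with the same model, random errors of this kind almost surely prevent convergence to the saddle (Theorem 13).

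The cause is that shortening a trust-region step also changes its direction. Full steps alone are repelled by the saddle, and in our first construction so are boundary steps alone. The nonmonotone rule mixes the two in an order that cancels the unstable component.

That switching between unstable systems can produce stability is a familiar idea in control theory [8], and sampling noise can have a comparable effect on stochastic gradient descent [17]. Self-similar orbits are a standard tool for counterexamples in optimization [3, 9]. Gradient descent can also map an open set onto a saddle for an exceptional step size [12, Remark 6], but that effect disappears when the step size is perturbed.

Section 2 describes the algorithm and gives a criterion for stable attraction. Section 3 contains the main results, Section 4 an example that can be checked by hand, and Section 5 our conclusions.

## 2 Algorithmic framework

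The following is the method of [1] with the radius update used in its experiments.

**Algorithm 1** Nonmonotone trust-region method

**Step 0.** Choose $x_0$, $\delta_0>0$, an integer $N\ge0$ and constants
$$0<\mu_1<\tfrac12,\quad \mu_1\le\mu_2<1,\quad 0<c_1\le\tfrac12,\quad c_2\ge1,\quad 0\le\eta_{\min}\le\eta_{\max}\le1 .$$
Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise choose $B_k\succ0$ and $\eta_k\in[\eta_{\min},\eta_{\max}]$, and compute $d_k$ from (2).

**Step 2.** Set $x_{k+1}=x_k+d_k$ if $\hat\rho_k\ge\mu_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3.** Set
$$\delta_{k+1}=\begin{cases}c_1\|d_k\|,&\hat\rho_k<\mu_1,\\ \delta_k,&\mu_1\le\hat\rho_k<\mu_2,\\ \max\{\delta_k,c_2\|d_k\|\},&\hat\rho_k\ge\mu_2.\end{cases}$$
Increase $k$ and return to Step 1.

The *monotone method* is the case $\eta_k\equiv0$. We call $-B_k^{-1}g_k$ the *full step*. Any one of three standard solvers [2] may be used in Step 1.

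- The *exact* step is $-(B_k+\lambda I)^{-1}g_k$, with the least feasible $\lambda\ge0$.
- The *dogleg* step is the last feasible point of the polygon from $0$ through the Cauchy point $-(g_k^Tg_k/g_k^TB_kg_k)g_k$ to the full step.
- The *Steihaug–Toint* step follows the conjugate gradient polygon from $0$ until it meets the boundary or an iterate has residual at most $\xi_k\|g_k\|$, where $\xi_k\in[0,1)$.

We write $d(g,B,\delta)$ for the step with tolerance $\xi=0$.

**Remark 1** The step $d(g,B,\delta)$ is the full step when that is feasible, and has length $\delta$ otherwise. It satisfies $d(ag,B,|a|\delta)=a\,d(g,B,\delta)$ for $a\ne0$. Each solver achieves the Cauchy decrease and is continuous in $(g,B,\delta,\xi)$ wherever $g\ne0$, $\delta\ne\|B^{-1}g\|$ and $\xi=0$. For the third solver, continuity holds because the norm increases strictly along the polygon [16], and an iterate with small residual is close to the full step.

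**Definition 2** Let $A$ be symmetric, nonsingular and indefinite, and let $B\succ0$. The pair $(A,B)$ is a *stable trap* if there are a nonempty open cone $\mathcal C$ and constants $\varepsilon>0$, $\Gamma\ge1$ with the following property. Suppose that $\nabla f(x^*)=0$ and

$$x_0\in x^*+\mathcal C,\qquad \delta_0\ge\tfrac32\|B^{-1}A(x_0-x^*)\|.$$

Let $U$ be the ball about $x^*$ of radius $\Gamma\|x_0-x^*\|$, and assume:

- **(H1)** $\|\nabla^2f(x)-A\|\le\varepsilon$ on $U$.
- **(H2)** While $x_k\in U$, we have $\|B_k-B\|\le\varepsilon$ and $\xi_k\le\varepsilon$, and $d_k$ differs from the solver's output by a relative error of at most $\varepsilon$.

Then $x_k\to x^*$ R-linearly, for every choice of weights in $[\eta_{\min},\eta_{\max}]$.

The perturbations in (H2) may be random or adversarial.

Our traps come from periodic sequences of decisions. Fix integers $j\ge1$ and $m\ge0$, and put $p=j+m+1$ and $c=c_1^j$. The *pattern* $(j,m)$ repeats the following block of $p$ iterations. The full step and the next $j-1$ trial steps are rejected, one boundary step is accepted, and then $m$ full steps are accepted.

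For $q(x)=\frac12x^TAx$, $B_k=B$ and $\xi_k=0$, a block maps $x$ to

$$\Phi(x)=(I-B^{-1}A)^m\bigl(x-T(Ax)\bigr),\qquad T(g)=-d\bigl(g,B,c\|B^{-1}g\|\bigr). \tag{5}$$

The *reference sequence* from $x$ is obtained by imposing the pattern on these data, whatever the tests say.

**Lemma 3** *Let $A$ be symmetric, nonsingular and indefinite, and let $B\succ0$. Suppose that a subspace $X\ne\{0\}$ and a number $\tau$ with $0<|\tau|<1$ satisfy the following conditions for every nonzero $x\in X$.*

- **(C1)** *$\Phi(x)=\tau x$, and $\Phi$ is $C^1$ near $x$. The map induced by $D\Phi(x)$ on $\mathbf R^n/X$ is nilpotent and independent of $x$.*
- **(C2)** *In the reference sequence from $x$, the full steps at iterations $j+1,\dots,p$ are strictly shorter than the step at iteration $j$.*
- **(C3)** *In that sequence, for all admissible weights, $\hat\rho_k>\mu_1$ when the pattern accepts and $\hat\rho_k<\mu_1$ when it rejects.*

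*Then $(A,B)$ is a stable trap whose cone contains $X\setminus\{0\}$.*

*Proof* Write $x=z+y$ with $z\in X$ and $y\in X^\perp$. By nilpotency, there is a norm $|\cdot|$ on $X^\perp$ in which the induced map has norm at most $|\tau|/4$. Put $\mathcal C_r=\{z+y:|y|<r\|z\|\}$, and let $\bar{\mathcal C}_r$ be its closure without the origin.

By (C1), homogeneity and compactness, the image $\Phi(x)=z'+y'$ of $x\in\bar{\mathcal C}_r$ satisfies

$$\|z'-\tau z\|=O(r)\|z\|,\qquad |y'|\le\bigl(|\tau|r/4+o(r)\bigr)\|z\|.$$

We can therefore fix $r>0$ so that, for every $x\in\bar{\mathcal C}_r$:

(i) the first block ends in $\mathcal C_r$, with $\|z'\|<\frac12(1+|\tau|)\|z\|$;

(ii) the reference sequence satisfies (C2), and satisfies (C3) for $k<(N+1)p$.

This choice of $r$ involves only unperturbed reference sequences.

Now take $x^*=0$ and $f(0)=0$. By (H1),

$$|f(x)-q(x)|\le\tfrac\varepsilon2\|x\|^2,\qquad \|\nabla f(x)-Ax\|\le\varepsilon\|x\|\qquad(x\in U).$$

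Statements (i) and (ii) are finitely many strict inequalities, invariant under scaling. The unit vectors in $\bar{\mathcal C}_r$ and the weights range over compact sets. By Remark 1, for small $\varepsilon$ both statements remain true when the pattern is imposed on data satisfying (H1) and (H2). All points and trial points of a block are bounded by a fixed multiple of its initial $\|z\|$, so a fixed $\Gamma$ keeps them in $U$.

We show by induction that a run from $\mathcal C_r$ follows the pattern. Suppose that it does so before block $i$. By (i), blocks $0,\dots,i$ start in $\mathcal C_r$. The first full step of block $i$ is feasible, by the condition on $\delta_0$ or by (C2) in the preceding block, since accepted steps never reduce the radius. The tests in block $i$ involve only blocks $\max(0,i-N),\dots,i$. Applying (ii) from the start of the earliest of these shows that block $i$ follows the pattern. Linear convergence now follows from (i). □

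Every such pair arises from a well-posed least-squares problem. Put $D=A-B$ and, for $\kappa>0$,

$$f^\kappa(x)=\tfrac12x^TAx+\tfrac{\kappa^2}{8}(x^TDx)^2. \tag{6}$$

**Lemma 4** *Up to a constant, $f^\kappa=\frac12\|F\|^2$, where*
$$F(x)=\bigl(B^{1/2}x,\ \kappa^{-1}+\tfrac\kappa2x^TDx\bigr).$$
*The function $f^\kappa$ is coercive, and its Gauss–Newton matrix is $B+\kappa^2Dxx^TD$. If $A$ has exactly one negative eigenvalue, then the critical points of $f^\kappa$ are the nondegenerate saddle $0$ and two global minimizers.*

*Proof* The first assertions follow by expansion and from $B\succ0$. The gradient is $(B+\omega D)x$, where $\omega=1+\frac{\kappa^2}2x^TDx$. Hence $x\ne0$ is critical exactly when, for some $\nu\ne1$,

$$Ax=\nu Bx,\qquad \kappa^2x^TBx=-2\nu/(1-\nu)^2.$$

This requires $\nu<0$. If $A$ has one negative eigenvalue, there are exactly two such points, $\pm\hat x$. Since $f^\kappa$ is even and coercive and $0$ is a saddle, both are global minimizers. □

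## 3 Convergence analysis

We first construct a trap that is caused by nonmonotonicity. Until Theorem 8 we assume:

**(H3)** $N\ge2$ and $\eta_{\min}>0$. If $N$ is odd, then also $\eta_{\max}<1$.

Let $m$ be the largest even integer not exceeding $N$. The negative curvature will lie in a plane, on which we use

$$\theta=2^{-m/2},\quad G=\frac1{\sqrt{1-\theta^2}}\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\quad \hat A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \hat B=G\begin{pmatrix}\frac1{11}&0\\0&\frac14\end{pmatrix}G .$$

**Lemma 5** *The eigenvalues of $\hat B$ lie in $[1/33,3/4]$, and $(I-\hat B^{-1}\hat A)^m(I-\hat A)$ is nilpotent.*

*Proof* Since $\theta\le1/2$, the eigenvalues of $G^2$ lie in $[1/3,3]$. This gives the first claim. From $G\hat AG=\hat A$ we obtain

$$I-\hat B^{-1}\hat A=G^{-1}\operatorname{diag}(-10,5)\,G.$$

As $m$ is even, the $(2,2)$ entry of its $m$th power is $(5^m-\theta^210^m)/(1-\theta^2)=0$. Since $I-\hat A=\operatorname{diag}(0,2)$, the product is strictly upper triangular. □

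Put $S=I$ for the dogleg and Steihaug–Toint solvers, and $S=(1-c)^{1/2}(I-\hat B)^{-1/2}$ for the exact solver. Let $A'=S\hat AS$ and $B'=S\hat BS$. In the exact case,

$$B'+(1-c)I=S^2. \tag{7}$$

The matrices $S$, $A'$, $B'$ and their inverses are bounded uniformly in $c\in(0,\frac12]$. For $x=(z,y)\in\mathbf R^{n-2}\times\mathbf R^2$ and $t>0$, define

$$A=\operatorname{diag}\bigl((1+t)I_{n-2},A'\bigr),\qquad B=\operatorname{diag}(cI_{n-2},B'), \tag{8}$$

and set

$$\sigma=(1+t)/c,\qquad \zeta=\sigma-1>1,\qquad \tau=-t\zeta^m.$$

We require

$$t\le1-2\mu_1,\quad |\tau|<c,\quad 2\tau^2\le\eta_{\min},\quad\text{and, for odd }N,\quad(\zeta^2-1)\tau^2>\eta_{\max}. \tag{9}$$

These conditions can be met with $t$ and $t/c$ arbitrarily small. For even $N$, take $j=1$ and let $t\to0$. For odd $N$, fix $\omega\in(\sqrt{\eta_{\max}},1)$, determine $t$ from $t\zeta^m=\omega c$, and let $j\to\infty$. Then $t/c\to0$, $\tau\to0$ and $(\zeta^2-1)\tau^2\to\omega^2$. Below, "small $t$" refers to these families.

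**Lemma 6** *Under* (H3) *and* (9)*, the pair* (8) *is a stable trap for every $n\ge3$. Its cone contains $\{\|y\|<r'\|z\|\}$ for some $r'>0$ independent of $n$.*

*Proof* We apply Lemma 3 with $X=\{y=0\}$.

For $x\in X$, the radius in (5) equals $\|Ax\|$. Thus $T(Ax)=Ax$ and $\Phi(x)=\tau x$. The exact solver has multiplier $\lambda=1-c$ there. For the other solvers the Cauchy point is strictly infeasible, so nearby $T(g)=c\|B^{-1}g\|\,g/\|g\|$. In each case $T$ is smooth and, using (7), its derivative in the last two coordinates is $S^{-2}$. The induced map is therefore

$$(I-B'^{-1}A')^m(I-S^{-2}A')=S^{-1}(I-\hat B^{-1}\hat A)^m(I-\hat A)S,$$

and Lemma 5 gives (C1).

The step at iteration $j$ has length $\sigma c\|z\|$. The full steps at iterations $j+1,\dots,p$ have length at most $\sigma|\tau|\|z\|$. This gives (C2).

For (C3), normalize $q(x)=1$. The reference values are

$$f_0=\dots=f_j=1,\qquad f_{j+1+i}=t^2\zeta^{2i}\quad(0\le i\le m),\qquad f_{k+p}=\tau^2f_k.$$

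At a point of $X$ with value $\phi$, a fraction $\alpha$ of the full step has trial value $(1-\alpha\sigma)^2\phi$ and predicted reduction $\alpha\sigma(2-\alpha)\phi$. There are three kinds of iteration.

*The accepted boundary step.* Here $\alpha=c$, so $\hat\rho_k\ge(1-t)/(2-c)>\mu_1$.

*The accepted full steps.* Since $m\le N$, the window in (4) contains $f_j$ at iterations $j+1,\dots,j+m$. Hence $R_k\ge\eta_{\min}\ge2\tau^2$. The trial value is at most $\tau^2$, and the predicted reduction is at most $\sigma\tau^2/\zeta^2<2\tau^2$. Thus $\hat\rho_k>1/2$. Scaling gives the same bound in later blocks.

*The rejected steps.* Here $\alpha\sigma\ge(1+t)/c_1>2$, so the trial value exceeds $f_k$. In the first block $R_k=f_k$, and so $\hat\rho_k<0$. At iteration $p+i$, with $0\le i<j$, the window begins at index $j+1+i+m-N$. The values increase from index $j+1$ to $p$, so again $R_k=f_k$, unless $N$ is odd and $i=0$. In that case the window begins at $j$, and (9) gives

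$$R_p\le\eta_{\max}+\tau^2<\zeta^2\tau^2.$$

The right side is the trial value, so $\hat\rho_p<0$. Later blocks follow by scaling.

This proves (C3). Finally, each reference sequence stays in the span of its initial $z$ and the $y$-plane, and is an isometric copy of one with $n=3$. The choice of $r$ in Lemma 3 is therefore independent of $n$. □

We next follow the monotone method on the same data. Let $\Pi=S^{-1}\operatorname{diag}(0,1)S$. This is a projection of rank one, and $y^TA'y=-\|Sy\|^2$ on its range.

**Lemma 7** *Apply the monotone method to $q$ with the data* (8)*, $B_k=B$ and $\xi_k=0$. Suppose that the current point satisfies $w:=\|y\|/\|z\|=O(t^{1/2})$ and that the full step is feasible. For small $t$, the method rejects $j$ steps and accepts the next, with all acceptance tests decided strictly. The new point satisfies*

$$z^+=-\bigl(t+O(w^2)\bigr)z,\qquad y^+=\bigl(2\Pi+O(w^2)\bigr)y, \tag{10}$$

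*and its full step is strictly feasible. The estimates are uniform in $n$.*

*Proof* The full step has length $\sigma\|z\|(1+O(w^2))$. Since $w^2/c\to0$, the Cauchy point has length $\sigma\|z\|(1+o(1))$. After a rejection, the dogleg and Steihaug–Toint steps are therefore parallel to the gradient. For the exact solver, the $y$-part of every step is $O(\|y\|)$.

In all cases the $i$th trial step, $0\le i\le j$, thus has the form $(-hz,d')$, with

$$\|d'\|=O(w)\,h\|z\|,\qquad h=c_1^{\,i-j}(1+t)\bigl(1+O(w^2)\bigr).$$

The $y$-plane contributes $O(w^2h^2\|z\|^2)$ to the actual and predicted reductions. Because $w^2h=O(t/c)=o(1)$,

$$\hat\rho=\frac{(1+t)(2-h)+o(1)}{2(1+t)-ch+o(1)}.$$

The denominator is at least $1+o(1)$. For $i<j$ we have $h\ge2+o(1)$, so $\hat\rho\le o(1)<\mu_1$. For $i=j$ we have $\hat\rho=1/(2-c)+o(1)>\mu_1$.

At the accepted step, the exact solver has $\lambda=1-c+O(w^2)$, and the other solvers return $-(1+O(w^2))g$. Together with (7), this gives (10). The new radius is at least $\|z\|$, whereas the new full step has length $O(t/c+w)\|z\|$. □

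**Theorem 8** *Assume* (H3)*, fix one of the three solvers, and let $\gamma\in(0,1)$. There are a dimension $n$, a stable trap of the form* (8)*, constants $\kappa,\varepsilon>0$, and a cone $E$ occupying a fraction at least $1-\gamma$ of the unit ball, with the following property.*

*Apply Algorithm* 1 *to $f^\kappa$, with $\xi_k\le\varepsilon$ and with either $B_k=B$ or the Gauss–Newton matrices. For every $x_0\in E$ with $0<\|x_0\|\le1$ and every $\delta_0\ge2\|x_0\|/c$:*

(a) *for all weights in $[\eta_{\min},\eta_{\max}]$, the iterates converge R-linearly to the saddle point $0$;*

(b) *for the monotone method, the function values converge to $\min f^\kappa<f^\kappa(0)$.*

*If $N$ is even, one can take $c=c_1$.*

*Proof* Let $E$ be the set of points $(z,y)$ with

$$\|y\|\le\frac{L\|z\|}{\sqrt n},\qquad \|\Pi y\|\ge\frac{\|z\|}{L\sqrt n}.$$

A uniform point of the ball has the direction of a standard Gaussian vector. For that vector, $\|y\|$, $\|\Pi y\|$, $\|z\|/\sqrt n$ and their reciprocals are bounded in probability, uniformly in $n\ge3$ and $c$. Hence some $L$, depending only on $\gamma$, gives $E$ the required volume. For an integer $K\ge1$, to be chosen after $t$, put

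$$n=\bigl\lceil t^{-1}(2/t)^{2K}\bigr\rceil.$$

Consider first the monotone method on $q$, started in $E$. For small $t$, the hypothesis on $\delta_0$ implies $\delta_0\ge\frac32\|B^{-1}Ax_0\|$. Let $(z_i,y_i)$ be the point after $i$ accepted steps, and let $w_i=\|y_i\|/\|z_i\|$. We claim that for small $t$, uniformly in $K$,

$$w_i\le2L\|\Pi\|\,t^{1/2}(t/2)^{K-i},\qquad0\le i\le K. \tag{11}$$

This holds for $i=0$. Suppose that it holds for all indices below $i$, where $1\le i\le K+1$. Lemma 7 applies at those indices, and $\sum_{h<i}w_h^2=O(t)$. The projection $\Pi$ has norm one with respect to $y\mapsto\|Sy\|$, so multiplying the factors in (10) gives

$$y_i=2^i\bigl(\Pi+O(t)\bigr)y_0. \tag{12}$$

If $i\le K$, then also $\sum_{h<i}w_h^2/t=O(t^2)$, whence $\|z_i\|=t^i\|z_0\|(1+O(t^2))$. These two estimates prove (11) at index $i$.

At index $K+1$, (10), (12) and the definition of $E$ yield

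$$\|z_{K+1}\|=O(t^{K+1})\|z_0\|,\qquad \|y_{K+1}\|\ge c_0\,t^{K+1/2}\|z_0\|,$$

with $c_0>0$ and the implied constant independent of $t$ and $K$. Moreover, $y_{K+1}$ makes an angle $O(t)$ with the range of $\Pi$. Hence $q(z_{K+1},y_{K+1})<0$ for small $t$. Fix such a $t$ satisfying (9).

Now take $K$ so large that $L/\sqrt n<r'$. By Lemma 6, $E\setminus\{0\}$ lies in the cone of the trap. For small $\kappa$, the Hessian and the Gauss–Newton matrix of $f^\kappa$ satisfy (H1) and (H2) on the ball of radius $\Gamma$. This proves (a).

The monotone run on $q$ reaches a negative value after $(K+1)(j+1)$ iterations, all decided strictly. By homogeneity, Remark 1 and compactness of the unit vectors in $E$, the run on $f^\kappa$ does the same when $\kappa$ and $\varepsilon$ are small. It stays in a compact level set, on which the models are bounded.

Suppose that its gradients stayed bounded away from zero. By Taylor's theorem and the Cauchy decrease, the lengths of rejected steps would be bounded away from zero, and hence so would the radii. There would then be infinitely many accepted steps, each decreasing $f^\kappa$ by a fixed amount, which is impossible.

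So the run ends at, or accumulates at, a critical point with negative value. By Lemma 4 this point is a global minimizer, and monotonicity gives (b). □

**Remark 9** Ill-conditioning is not needed. For even $N$ and the dogleg or Steihaug–Toint solver, $A=\operatorname{diag}(1+t,\dots,1+t,1,-1)$, and the spectrum of $B$ lies in $\{c_1\}\cup[1/33,3/4]$.

Since $E$ is a cone, the proof also covers tolerances that tend to zero with $\|g_k\|$, provided $x_0$ is drawn from a small enough ball.

Along the runs in (a), both $\|d_k\|$ and $\delta_k$ are $O(\|g_k\|)$, and the predicted reduction is at least a constant times $\|g_k\|^2$. All four hypotheses of [1, Theorem 13] therefore hold. That second-order theorem needs an additional link between $B_k$ and the Hessian.

Returning to the monotone rule does not remove the danger in general. Our second construction uses the pattern $(1,0)$, so that $c=c_1$. It exploits the dependence of the reduced radius on the gradient.

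**Lemma 10** *Let $n=3$ for the dogleg and Steihaug–Toint solvers, and $n=4$ for the exact solver. There are $B\succ0$ and $\bar g\ne0$ such that $T$ is $C^1$ near $\bar g$ and the following holds with $s=T(\bar g)$ and $J=DT(\bar g)$. The hyperplane $s^\perp$ has a basis $v_1,\dots,v_{n-1}$ with $(v_1+v_2)^TB^{-1}\bar g\ne0$ and*

$$(v_i^TJv_h)_{i,h}=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&0&0\\0&-1&0\\0&\chi&-1\end{pmatrix}, \tag{13}$$

*respectively, for some $\chi\in\mathbf R$.*

*Proof* We take $B$ diagonal and $\bar g_n=0$. Then $T$ commutes with reflection in the last coordinate, so $J=\operatorname{diag}(J_0,J_{nn})$. In both cases below $J_{nn}>0$, and we set $v_1=e_n/\sqrt{J_{nn}}$. The other vectors are chosen in $W=s^\perp\cap e_n^\perp$.

Homogeneity gives $J\bar g=s$, and $\bar g^Ts>0$. Writing the bilinear form $u^TJ_0v$ in a basis consisting of $\bar g$ and vectors of $W$ shows that

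$$\text{its restriction to }W\text{ has a determinant of the same sign as }\det J_0. \tag{14}$$

*Case 1: dogleg and Steihaug–Toint.* Let $B=\operatorname{diag}(1,b,1)$ with $b$ small. There are only two distinct eigenvalues, so the solvers coincide. For $g=(1,u,0)$ with $u$ near $2$,

$$T(g)=(1-\vartheta)\frac{1+u^2}{1+bu^2}\,g+\vartheta B^{-1}g,$$

where $\vartheta$ solves $\|bT(g)\|^2=c_1^2(b^2+u^2)$. At $b=0$ this equation has the simple root $\vartheta=c_1$. By the implicit function theorem,

$$b\,\frac{T_2(g)}{T_1(g)}\longrightarrow\frac{c_1u}{1+(1-c_1)u^2}\qquad(b\to0)$$

in $C^1$ near $u=2$. The limit has a negative derivative at $u=2$, because $c_1\le1/2$.

Take $\bar g=(1,2,0)$. Then $\det J_0=T_1^2\,\partial_u(T_2/T_1)<0$ for small $b$. By (14), $W$ is spanned by a vector $v_2$ with $v_2^TJv_2=-1$. Since $0<\vartheta<1$, the vectors $s$ and $B^{-1}\bar g$ are not parallel, so $v_2^TB^{-1}\bar g\ne0$.

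*Case 2: the exact solver.* Let $B=\operatorname{diag}(1,2,b,1)$ and $\bar g=(1,1,b,0)$. Put $P=B+\lambda I$ and $h=P^{-1}s$. Differentiating $Ps=g$ and $\|s\|^2=c_1^2\|B^{-1}g\|^2$ gives

$$J=P^{-1}-\frac{h\,(h-c_1^2B^{-2}\bar g)^T}{s^Th},\qquad \det J=\frac{c_1^2\,\bar g^TB^{-2}s}{(s^Th)\det P}>0.$$

The squared radius is $9c_1^2/4<5/4$, so $\lambda$ tends to a positive limit as $b\to0$. The limits $s_*$ and $h_*$ of $s$ and $h$ are independent vectors in the span of $e_1$ and $e_2$, and

$$bJ\longrightarrow c_1^2\,h_*e_3^T/(s_*^Th_*).$$

There is a vector $v$, orthogonal to $s_*$ and $e_4$, with $v^Th_*<0<v^Te_3$. For small $b$, the open subset of $W$ on which $v^TJv<0$ is therefore nonempty. As $B^{-1}\bar g$ is not parallel to $s$, we can choose $v_2$ in this subset with $v_2^TB^{-1}\bar g\ne0$. Choose $v_3\in W\setminus\{0\}$ with $v_2^TJv_3=0$. Then (14) gives $v_3^TJv_3<0$, and scaling yields (13). □

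**Theorem 11** *For every $N\ge0$, all constants allowed in Step* 0 *and each of the three solvers, there is a stable trap for weights in $[0,1]$. For the dogleg and Steihaug–Toint solvers, $n=3$ and $A$ has one negative eigenvalue. For the exact solver, $n=4$ and $A$ has two.*

*Proof* Take the data of Lemma 10, omitting all terms in $v_3$ when $n=3$. Fix $t\in(0,c_1)$, put $v=v_1+v_2$, and define for $L>0$

$$A=(1-t)\frac{\bar g\bar g^T}{\bar g^Ts}+v_1v_1^T-v_2v_2^T-v_3v_3^T+Lvv^T.$$

The vectors $\bar g,v_1,\dots,v_{n-1}$ form a basis, and the coefficient matrix of $v_1,v_2$ has determinant $(L+1)(L-1)-L^2=-1$. Hence $A$ is nonsingular and has the stated inertia.

Let $\bar x=s/(1-t)$ and $X=\mathbf R\bar x$. Then $A\bar x=\bar g$ and $\Phi(\bar x)=t\bar x$. The matrix $A$ conjugates $D\Phi(\bar x)$ to $I-AJ$. By (13), the latter acts modulo $\bar g$ as

$$v_1\mapsto-Lv,\qquad v_2\mapsto Lv+\chi v_3,\qquad v_3\mapsto0.$$

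In particular $v\mapsto\chi v_3$, so this action is nilpotent. This proves (C1). Condition (C2) is the inequality $t<c_1$.

The boundary step at $\bar x$ has actual reduction $\frac12(1+t)\bar g^Ts$ and predicted reduction less than $\bar g^Ts$. Its ratio therefore exceeds $1/2$. For the full step,

$$q(\bar x-B^{-1}\bar g)=\tfrac L2\,(v^TB^{-1}\bar g)^2+\text{a term independent of }L,$$

while $q(\bar x)=\bar g^Ts/(2(1-t))>0$ does not depend on $L$. Choose $L$ so that this trial value exceeds $t^{-2N}q(\bar x)$. The reference sequence satisfies $R_k\le t^{-2N}f_k$, so every full step has a negative ratio. This proves (C3), and Lemma 3 applies. □

**Corollary 12** *Fix the solver and the constants of Algorithm* 1*, and use Gauss–Newton matrices and tolerances that tend to zero with $\|g_k\|$. There is a residual map $F:\mathbf R^n\to\mathbf R^{n+1}$ of degree two, with $n\le4$, that has the following property. For every residual map sufficiently $C^2$-close to $F$ on the unit ball, and every $\delta_0>0$, the algorithm converges to a nondegenerate saddle from a nonempty open set of starting points.*

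*Proof* Apply Lemma 4 to the trap of Theorem 11. By the implicit function theorem, each nearby problem has a critical point $x^*$ at which its Hessian and Gauss–Newton matrix are within $\varepsilon/2$ of $A$ and $B$. Definition 2 then applies to all points of $x^*+\mathcal C$ sufficiently close to $x^*$. □

Finally, we show that these traps have no counterpart when steps are shortened along a straight line. Let $B(x)\succ0$ be continuous, with $\|B(x)\|\le M$ on the initial level set. Consider

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-B(x_k)^{-1}g_k+\varepsilon\|g_k\|\,\omega_k, \tag{15}$$

where the $\omega_k$ are independent and uniform in the unit ball. The step size $\alpha_k$ is the first of $1,c_1,c_1^2,\dots$ that satisfies $f(x_k+\alpha p_k)\le R_k+\mu_1\alpha g_k^Tp_k$. The next result is in the spirit of Pemantle [14], and its proof uses the window argument of [6].

**Theorem 13** *Let $x^*\ne x_0$ be a nondegenerate saddle of $f\in C^2$, and let $0<\varepsilon\le1/(2M)$. For every $N\ge0$ and every prescribed sequence of weights in $[0,1]$, the iteration* (15) *converges to $x^*$ with probability zero.*

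*Proof* At a noncritical point, $p_k$ has a density and $\alpha_k$ takes countably many values. So almost surely no iterate equals $x^*$. Take $f(x^*)=0$ and consider a run converging to $x^*$.

We have $g_k^Tp_k\le-\|g_k\|^2/(2M)$ and $\|p_k\|=O(\|g_k\|)$. The usual backtracking estimate gives deterministic constants $\underline\alpha,\beta>0$ and $C\ge1$ such that, for large $k$,

$$\alpha_k\ge\underline\alpha,\qquad f_{k+1}\le f_{l(k)}-\beta\|g_k\|^2,\qquad\|g_{k+1}\|\le C\|g_k\|.$$

The values $f_{l(k)}$ are nonincreasing with limit $0$. Put $G_k=\max_{k-N\le i\le k}\|g_i\|$. Nondegeneracy gives $f_{l(k)}=O(G_k^2)$. For $i>k+N$,

$$\beta\|g_{l(i)-1}\|^2\le f_{l(k)}-f_{l(i)}\le f_{l(k)},\qquad \|g_i\|\le C^{N+1}\|g_{l(i)-1}\|.$$

For $k\le i\le k+N$ we have $\|g_i\|\le C^NG_k$. Hence there is a deterministic $C'$ such that, for large $k$,

$$\|g_i\|\le C'G_k\qquad(i\ge k). \tag{16}$$

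Let $A=\nabla^2f(x^*)$. Choose $v$ and $\nu>0$ with $Av=-\nu B(x^*)v$ and $\|Av\|=1$. Then $u_i=v^Tg_i$ satisfies

$$u_{i+1}=(1+\alpha_i\nu)u_i+\alpha_i\|g_i\|\bigl(\varepsilon v^TA\omega_i+o(1)\bigr). \tag{17}$$

Fix $K$ with $(1+\underline\alpha\nu)^K\underline\alpha\varepsilon/4>C'\|v\|$, and divide the iterations into groups of length $N+K+1$. Let $\varsigma$ be the sign of $u_i$ at the start of a group, taking $\varsigma=1$ at zero. Call the group favourable if $\varsigma v^TA\omega_i\ge1/2$ throughout it. Given the past, this has a fixed positive probability, so almost surely infinitely many groups are favourable.

In a sufficiently late favourable group $k-N,\dots,k+K$, (17) gives $\varsigma u_{k+1}\ge\underline\alpha\varepsilon G_k/4$. The remaining $K$ steps then give $\varsigma u_{k+K+1}>C'\|v\|G_k$, contradicting (16). □

## 4 A worked example

We illustrate Lemma 6 with the dogleg or Steihaug–Toint solver and the values $\mu_1=0.05$ and $c_1=0.25$ from [1]. For $N=2$, $n=3$ and $t=0.01$, the data (8) are

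$$q(x)=\tfrac12\bigl(1.01z^2+y_1^2-y_2^2\bigr),\qquad B^{-1}=\begin{pmatrix}4&0&0\\0&16&-10\\0&-10&9\end{pmatrix}.$$

Here $\tau=-0.092416$, and (9) holds whenever $\eta_{\min}\ge0.02$. Table 1 lists the reference sequence from $(1,0,0)$, obtained from the formulas in the proof of Lemma 6.

**Table 1** One block and the start of the next (rounded, with function values divided by $f_0$)

| $k$ | $z_k$ | Step | Trial value | $f_{l(k)}$ | Decision |
|---|---|---|---|---|---|
| 0 | 1 | full | 9.24 | 1 | rejected |
| 1 | 1 | boundary | 0.0001 | 1 | accepted |
| 2 | −0.01 | full | 0.00092 | 1 | accepted |
| 3 | 0.0304 | full | 0.0085 | 1 | accepted |
| 4 | −0.0924 | full | 0.079 | 0.0085 | rejected |

To first order, the three accepted steps and the next boundary step act on a transverse displacement by

$$(y_1,y_2)\mapsto(0,2y_2)\mapsto(-20y_2,20y_2)\mapsto(100y_2,0)\mapsto(0,0).$$

The two uphill steps turn the direction of negative curvature into one of positive curvature, which the boundary step then removes. The monotone method rejects the uphill steps, and near the axis each of its accepted steps doubles $y_2$.

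For the memory $N=10$ used in [1], take $\theta=1/32$ and $t=10^{-6}$. Then $|\tau|<0.06$, and (9) holds for both weight sequences tested there, since they lie in $[0.1,0.85]$.

## 5 Conclusions

With a positive definite model, Algorithm 1 does not share the almost sure saddle avoidance of gradient descent. Random initialization, small perturbations of the objective and small relative noise in the steps do not restore it. Moreover, replacing the monotone test by (4) can change the outcome, for most starting points in a ball, from the global minimum to a saddle point.

The results concern models that stay near a fixed matrix, and radii that are reduced in proportion to the rejected step. They do not cover secant updates or the rule $\delta_{k+1}=c_1\delta_k$. The dimension in Theorem 8 is very large, and the cones in low dimension may be narrow, so the theorems do not say how often the effect occurs in applications.

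## References

1. Ahookhosh, M., Amini, K.: An efficient nonmonotone trust-region method for unconstrained optimization. Numer. Algorithms **59**, 523–540 (2012)
2. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
3. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
4. Deng, N.Y., Xiao, Y., Zhou, F.J.: Nonmonotonic trust region algorithm. J. Optim. Theory Appl. **76**, 259–285 (1993)
5. Dragomir, R.-A., Jiang, X., Sun, B., Boumal, N.: A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494 (2026)
6. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
7. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
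8. Liberzon, D.: Switching in Systems and Control. Birkhäuser, Boston (2003)
9. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
10. Moré, J.J.: The Levenberg–Marquardt algorithm: implementation and theory. In: Watson, G.A. (ed.) Numerical Analysis. Lecture Notes in Mathematics, vol. 630, pp. 105–116. Springer, Berlin (1978)
11. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM J. Sci. Stat. Comput. **4**, 553–572 (1983)
12. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025)
13. O'Neill, M., Wright, S.J.: Behavior of accelerated gradient methods near critical points of nonconvex functions. Math. Program. **176**, 403–427 (2019)
14. Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. **18**, 698–712 (1990)
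15. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137 (2026)
16. Steihaug, T.: The conjugate gradient method and trust regions in large scale optimization. SIAM J. Numer. Anal. **20**, 626–637 (1983)
17. Ziyin, L., Li, B., Simon, J.B., Ueda, M.: SGD can converge to local maxima. In: International Conference on Learning Representations (2022)
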